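# The Worst-Case Rate of Primal-Dual Fixed Point Methods for Ridge Regression under an Arbitrary Update Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro and Richtárik showed that ridge regression is solved at the accelerated rate by relaxing all primal variables and then all dual ones, or the reverse. We ask what happens when primal and dual coordinates are interleaved. For every order, we find the relaxation parameters that give convergence on all data of a given norm, and the exact worst-case rate for each of them. The answer depends on the order only through the number $p$ of alternations per sweep. The rate is determined by an explicit polynomial of degree $2p$, and one data matrix, a discrete Hilbert transform, attains it for all parameters. Acceleration survives in every order, at the price of a factor of order $\log p$ whose leading constant we compute. The same argument gives the exact worst case of the Gauss–Seidel and SOR methods on positive definite systems with prescribed spectral bounds.

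**Keywords:** ridge regression, primal-dual methods, successive overrelaxation, circulant matrices, polytopes of polynomials.

## 1. Introduction

Let $A\in\mathbb R^{d\times N}$ and $y\in\mathbb R^N$ collect $n$ observations and their responses, and let $\lambda>0$. The *ridge regression* problem and its *dual* are

$$
\min_{w\in\mathbb R^d}P(w)=\frac1{2n}\|A^Tw-y\|^2+\frac\lambda2\|w\|^2,
\qquad
\max_{\alpha\in\mathbb R^N}D(\alpha)=-\frac{\|A\alpha\|^2}{2\lambda n^2}+\frac{\alpha^Ty}n-\frac{\|\alpha\|^2}{2n}.
$$

We fix $\sigma>0$, consider all data with $\|A\|\le\sigma\sqrt{\lambda n}$, and write $\kappa=1+\sigma^2$.

**Optimality conditions.** In the variable $x=(\sqrt{\lambda n}\,w,\alpha)$, the optimal pair is the solution $x^*$ of

$$
x=Kx+\bar y,\qquad 
K=\frac1{\sqrt{\lambda n}}\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad 
\bar y=\begin{pmatrix}0\\y\end{pmatrix}. \tag{1}
$$

Expanding the squares gives $2n(P(w)-D(\alpha))=\|(I-K)(x-x^*)\|^2$. Since $K$ is skew-symmetric and $\|K\|\le\sigma$,

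$$
\|x-x^*\|^2\le 2n\,(P(w)-D(\alpha))\le\kappa\|x-x^*\|^2. \tag{2}
$$

**The update order.** Ribeiro and Richtárik [1] study a deterministic version of the method Quartz [2]. It relaxes the primal equations of (1) with a parameter $\theta$, and then relaxes the dual equations using the new primal values. They show that it converges for $0<\theta<2/(1+\sigma)$, and that $\theta=2/(1+\sqrt\kappa)$ gives the accelerated rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. They also show that starting with the dual equations leaves the spectrum unchanged [1, Theorems 4.6 and 5.1].

The $d+N$ scalar equations can be visited in any other order at the same arithmetic cost. *Does the order still not matter when primal and dual updates are interleaved?* The singular value decomposition used in [1] cannot decide this, because it does not decouple an interleaved sweep.

### 1.1. Contributions and literature review

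Suppose that the order, repeated periodically, passes from primal to dual coordinates $p$ times per sweep. Define

$$
\chi_p(\zeta)=\zeta^{2p}+\theta\sigma\sum_{\substack{0<r<2p\\ r\text{ odd}}}\frac{\zeta^r}{p\sin\frac{\pi r}{2p}}+1-\theta,
\qquad
\Lambda_p=\sum_{\substack{0<r<2p\\ r\text{ odd}}}\frac1{p\sin\frac{\pi r}{2p}}, \tag{3}
$$

and

$$
\rho_p(\theta)=\max\{|\zeta|^{2p}:\chi_p(\zeta)=0\}.
$$

We prove that the method converges on all data if and only if $0<\theta<2/(1+\Lambda_p\sigma)$, and that **its worst-case rate is then exactly $\rho_p(\theta)$** (Theorem 4.2). For $\sigma\ge1$ and the best $\theta$, each reduction of the duality gap by a factor $e$ takes asymptotically

$$
\frac\sigma\pi\log p+O(\sigma)
$$

sweeps in the worst case (Theorem 4.4). The orders with $p=1$, which include those of [1], have a strictly better worst case than all others.

The method is successive overrelaxation (SOR) applied to (1). Young's theory [3] gives the spectrum of SOR for consistently ordered matrices, which covers $p=1$. Other orderings were compared by Kahan [4] and Varga [5] under the assumption of a nonnegative Jacobi matrix, which fails for $K$. For non-Hermitian systems, convergence intervals are known in terms of the triangular part of the matrix; see Niethammer and Varga [6]. Mathias [7] computed the norms of circulant and related Hadamard multipliers. These two tools already lead to the constant $\Lambda_p$ and to a logarithmic loss, but they do not determine the rate.

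For positive definite systems, Oswald [8] proved a bound for SOR with a logarithm of the size and showed that the logarithm is needed; see also [9]. Sun and Ye [10] showed that the matrix with constant off-diagonal entries is a worst case for cyclic coordinate descent up to logarithmic factors. Lee and Wright [11] analyzed that matrix further. These worst-case results hold up to constants or logarithms. Our Theorem 3.4 gives the exact value and an extremal matrix, in both the skew-symmetric and the positive definite setting. To our knowledge it is new in both.

The proof borrows three ideas. Conjugation by diagonal matrices of roots of unity is the standard tool for circulant multipliers [7]. Lemma 3.2 adapts the edge theorem of Bartlett, Hollot and Huang [12]. Lemma 3.3 uses Rantzer's phase growth argument for segments of polynomials [13]. What we add is that the spectra of all sweeps are governed by one polytope of polynomials, that its edges satisfy Rantzer's condition, and that the relevant vertices are symmetric copies of one another.

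### 1.2. Outline

Section 2 states the method. Section 3 solves the worst-case problem for general block relaxation. Section 4 applies the solution to ridge regression and derives the complexity. Section 5 treats two extensions, and Section 6 concludes.

## 2. Primal-Dual Sweeps in an Arbitrary Order

> **Algorithm 2.1 (Interleaved Fixed Point Method)**
>
> **Input:** an order of the $d+N$ coordinates, parameter $\theta>0$
>
> **Starting point:** $x\in\mathbb R^{d+N}$
>
> **Repeat:** for each coordinate $j$, in the given order, set $x_j\leftarrow(1-\theta)x_j+\theta(Kx+\bar y)_j$

A sweep uses each row and each column of $A$ once. We write $x^k$ for the point reached after $k$ sweeps.

### 2.1. Compact form

Let $J=L+U$ be a block matrix with zero diagonal blocks, split into its strictly lower and upper block triangular parts. Its SOR matrix is

$$
G(J)=(I-\theta L)^{-1}\big((1-\theta)I+\theta U\big).
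$$

A *run* of the order is a maximal string of consecutive coordinates of one type, primal or dual. Coordinates in the same run do not interact. Taking the runs as blocks, we obtain

$$
x^{k+1}-x^*=G(K)(x^k-x^*).
$$

An order with $2p$ or $2p+1$ runs has *alternation number* $p$. Thus $1\le p\le\min\{d,N\}$.

With $2p+1$ runs, write $G(K)=XY$, where $X$ performs the last run. Then $YX$ is the sweep matrix of an order with $2p$ runs. It has the same spectrum, and $(XY)^k=X(YX)^{k-1}Y$. Each run acts by a matrix of norm at most $1+\theta(1+\sigma)$, so bounds on powers transfer with constants depending only on $p,\sigma,\theta$ and the rate. We therefore assume that there are exactly $2p$ runs.

### 2.2. A first estimate

The following is a classical Rayleigh quotient argument; compare [4, 6]. We denote the spectral radius by $\rho(\cdot)$.

**Proposition 2.1.** *Let $J=L-L^T$ be real, with $\|J\|\le\sigma$ and $\|L+L^T\|\le\tau$. Put $t=2/\theta-1$. If $t>\tau$, then $\rho(G(J))<1$. If $t\ge\sqrt{\kappa+\tau^2}$, then $\rho(G(J))^2\le(t-1)/(t+1)$.*

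*Proof.* Let $G(J)v=zv$ with $\|v\|=1$, and write $2v^*Lv=s+i\nu$. Then $|s|\le\tau$ and $|\nu|\le\sigma$. With $q=t-s>0$, the eigenvalue equation gives $z(q+1-i\nu)=q-1+i\nu$. Hence

$$
|z|^2=\frac{E-2q}{E+2q}<1,\qquad E=q^2+1+\nu^2.
$$

Under the second hypothesis, $E-2tq=s^2+1+\nu^2-t^2\le0$, which gives the stated bound. ∎

## 3. The Worst Case of Block Relaxation

Throughout this section we fix $m\ge2$, real numbers $a<0<b$, a parameter $\theta>0$, and $\gamma\in\{1,i\}$. Let $\mathcal H$ be the class of Hermitian matrices with $m\times m$ blocks of any sizes, zero diagonal blocks, and spectrum in $[a,b]$. We want to maximize $\rho(G(\gamma H))$ over $H\in\mathcal H$.

### 3.1. Reduction to circulants

Let $\omega=e^{2\pi i/m}$ and

$$
\Pi=\Big\{\mu=(\mu_0,\dots,\mu_{m-1})\in[a,b]^m:\ \sum_l\mu_l=0\Big\}.
$$

For $\mu\in\Pi$ and $r\in\mathbb Z$, put $c_r=\frac1m\sum_l\mu_l\omega^{lr}$. The circulant $C_\mu=(c_{k-j})_{j,k=1}^m$ is Hermitian, has zero diagonal, and has eigenvalues $\mu_l$. Thus $C_\mu\in\mathcal H$. Define the monic polynomial

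$$
\begin{aligned}
f_\mu(\zeta)&=\zeta^m-1+\theta-\theta\gamma\sum_{r=1}^{m-1}c_r\zeta^r\\
&=\zeta^m-1+\theta-\frac{\theta\gamma}m\sum_{l=0}^{m-1}\mu_l\,\frac{\zeta^m-1}{\omega^l\zeta-1}.
\end{aligned} \tag{4}
$$

For $\gamma H=L+U$, set

$$
T(z)=(I-\theta L)\big(zI-G(\gamma H)\big)=(z-1+\theta)I-\theta(zL+U),
$$

and let $\Delta_\zeta=\operatorname{diag}(\zeta I,\zeta^2I,\dots,\zeta^mI)$.

**Lemma 3.1.** *Let $\zeta\neq0$.*

1. *For every $H\in\mathcal H$ and every unit vector $v$, there is $\mu\in\Pi$ with*
$$v^*\Delta_\zeta^{-1}T(\zeta^m)\Delta_\zeta v=f_\mu(\zeta).$$
*In particular, if $\zeta^m$ is an eigenvalue of $G(\gamma H)$, then $f_\mu(\zeta)=0$ for some $\mu\in\Pi$.*
2. *If $f_\mu(\zeta)=0$, then $\zeta^m$ is an eigenvalue of $G(\gamma C_\mu)$.*

*Proof.* For $j\ne k$, the $(j,k)$ block of $\Delta_\zeta^{-1}(\zeta^mL+U)\Delta_\zeta$ is $\gamma\zeta^rH_{jk}$, where $r\in\{1,\dots,m-1\}$ is congruent to $k-j$ modulo $m$. Therefore

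$$
v^*\Delta_\zeta^{-1}T(\zeta^m)\Delta_\zeta v=\zeta^m-1+\theta-\theta\gamma\sum_{r=1}^{m-1}e_r\zeta^r,
\qquad e_r=\sum_{k-j\equiv r}v_j^*H_{jk}v_k.
$$

The vectors $\Delta_\omega^{-l}v$ have unit length, so the numbers

$$
\mu_l=(\Delta_\omega^{-l}v)^*H(\Delta_\omega^{-l}v)=\sum_{r=0}^{m-1}e_r\omega^{-lr} \tag{5}
$$

lie in $[a,b]$. Their sum is $me_0=0$, and Fourier inversion gives $e_r=c_r$. This proves the identity in part 1. If $\zeta^m$ is an eigenvalue, choose $v$ in the kernel of $T(\zeta^m)\Delta_\zeta$.

For $H=C_\mu$, every row of $\Delta_\zeta^{-1}T(\zeta^m)\Delta_\zeta$ sums to $f_\mu(\zeta)$. This proves part 2. ∎

For $m=2$, the equation $f_\mu(\zeta)=0$ is Young's relation $z-1+\theta=\theta\gamma\mu_0\sqrt z$, with $z=\zeta^2$.

### 3.2. Reduction to step vectors

Let $R(\mu)$ be the largest modulus of a zero of $f_\mu$. It is continuous on $\Pi$, and it remains to maximize it.

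Let $\mathcal E$ be the compact set of those $\mu\in\Pi$ that, after a cyclic shift, have the form

$$
(b,\dots,b,\ *,\ a,\dots,a,\ *).
$$

The stars denote arbitrary values in $[a,b]$, and either constant string may be empty. We call $\mu\in\mathcal E$ a *step vector* if at least one star equals $a$ or $b$.

Exactly one vector of the form $(b,\dots,b,*,a,\dots,a)$ has zero sum. We denote it by $\mu^*$. The step vectors are the cyclic shifts of $\mu^*$ and of its reversal. Put

$$
R_*=\max\{R(\mu):\mu\text{ is a step vector}\}.
$$

**Lemma 3.2.** *The maximum of $R$ over $\Pi$ is attained on $\mathcal E$.*

*Proof.* Let $\hat\mu$ be a maximizer and let $\hat\zeta$ be a zero of $f_{\hat\mu}$ of largest modulus. We may assume $\hat\zeta\ne0$. For $s>1$ close to $1$, the point $\zeta=s\hat\zeta$ satisfies $|\zeta|\ne1$ and is not a zero of any $f_\mu$.

Let $\mu^s$ minimize $|f_\mu(\zeta)|$ over $\Pi$, and put $\varphi=f_{\mu^s}(\zeta)\neq0$. Since $f_\mu(\zeta)$ is affine in $\mu$, the vector $\mu^s$ also minimizes $\operatorname{Re}(\bar\varphi f_\mu(\zeta))$ over $\Pi$. By (4), it maximizes

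$$
\sum_l\mu_l\,u(\omega^l\zeta),\qquad 
u(\xi)=\operatorname{Re}\frac\eta{\xi-1},\qquad 
\eta=\bar\varphi\gamma(\zeta^m-1)\ne0.
$$

This is a linear program. If $\nu$ is a multiplier for the constraint $\sum_l\mu_l=0$, then $\mu^s_l=b$ when $u(\omega^l\zeta)>\nu$, and $\mu^s_l=a$ when $u(\omega^l\zeta)<\nu$.

The map $\xi\mapsto\eta/(\xi-1)$ sends the circle $|\xi|=|\zeta|$ homeomorphically onto a circle, and a line meets a circle in at most two points. So on $|\xi|=|\zeta|$ the sets $\{u>\nu\}$ and $\{u<\nu\}$ are arcs, possibly empty, separated by at most two points. The points $\omega^l\zeta$ lie on this circle in cyclic order. Hence $\mu^s\in\mathcal E$.

Finally, $|f_{\mu^s}(s\hat\zeta)|\le|f_{\hat\mu}(s\hat\zeta)|\to0$ as $s\downarrow1$. Any limit point $\mu\in\mathcal E$ of the vectors $\mu^s$ therefore satisfies $f_\mu(\hat\zeta)=0$. ∎

**Lemma 3.3.** *If $R_*<1$, then $R(\mu)\le R_*$ for every $\mu\in\mathcal E$.*

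*Proof.* Let the stars of $\mu$ be in positions $j\ne k$. Raise one star and lower the other by the same amount, until one of them reaches $a$ or $b$. Doing this in both directions places $\mu$ on a segment between two step vectors. Let $f_0$ and $f_1$ be their polynomials.

Suppose that $R(\mu)>R_*$. Then the segment is nondegenerate, and by (4) the difference $g=f_1-f_0$ is a nonzero multiple of

$$
\frac{\zeta\,(\zeta^m-1)}{(\omega^j\zeta-1)(\omega^k\zeta-1)}.
$$

Thus $g$ has one zero at the origin, $m-2$ zeros on the unit circle, and no others.

By continuity of $R$ along the segment, there are $s\in(0,1)$ and $\zeta$ with $R_*<|\zeta|<1$ such that $(1-s)f_0(\zeta)+sf_1(\zeta)=0$. At this point $f_0=-sg$ and $f_1=(1-s)g$, and neither vanishes. Consequently

$$
s\,\frac{\zeta f_0'(\zeta)}{f_0(\zeta)}+(1-s)\,\frac{\zeta f_1'(\zeta)}{f_1(\zeta)}=\frac{\zeta g'(\zeta)}{g(\zeta)}. \tag{6}
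$$

Each quotient is the sum of $\zeta/(\zeta-\xi)$ over the zeros $\xi$ of the polynomial concerned, and

$$
\operatorname{Re}\frac\zeta{\zeta-\xi}=\frac12+\frac{|\zeta|^2-|\xi|^2}{2|\zeta-\xi|^2}.
$$

Both $f_0$ and $f_1$ have $m$ zeros of modulus less than $|\zeta|$, so the left side of (6) has real part greater than $m/2$. The right side has real part at most $1+(m-2)/2=m/2$. This is a contradiction. ∎

**Theorem 3.4.** *Assume $R_*<1$. Then $R(\mu)\le R_*$ for all $\mu\in\Pi$, and*

$$
\max_{H\in\mathcal H}\rho(G(\gamma H))=R_*^m.
$$

*The maximum is attained by $C_\mu$ for a step vector $\mu$. Moreover, for each $\bar\rho\in(R_*^m,1)$ there is a constant $C_0$, independent of $H$ and of the block sizes, such that $\|G(\gamma H)^k\|\le C_0\bar\rho^{\,k}$ for all $k$.*

*Proof.* Lemmas 3.2 and 3.3 give $R\le R_*$ on $\Pi$. The two parts of Lemma 3.1 then give the upper bound on the spectral radius and its attainment.

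For the last claim, let

$$
\delta=\min\{|f_\mu(\zeta)|:\mu\in\Pi,\ |\zeta|^m=\bar\rho\}>0.
$$

If $|\zeta|^m=\bar\rho$, Lemma 3.1 shows that $\|\Delta_\zeta^{-1}T(\zeta^m)\Delta_\zeta v\|\ge\delta$ for all unit vectors $v$. We also have $\|\Delta_\zeta\|\|\Delta_\zeta^{-1}\|\le1/\bar\rho$ and $\|L\|\le m\|H\|$. Hence, on the circle $|z|=\bar\rho$,

$$
\|(zI-G(\gamma H))^{-1}\|=\|T(z)^{-1}(I-\theta L)\|\le\frac{1+\theta m\max\{-a,b\}}{\bar\rho\,\delta}.
$$

Cauchy's integral formula for $G(\gamma H)^k$ on this circle completes the proof. ∎

## 4. The Worst Case of the Primal-Dual Method

### 4.1. Convergence analysis

We now take $m=2p$, $\gamma=i$ and $b=-a=\sigma$, so that $-iK\in\mathcal H$. The extremal data will come from the real skew-symmetric $2p\times2p$ matrix

$$
(Z_p)_{jk}=\begin{cases}\dfrac1{p\sin\frac{\pi(k-j)}{2p}},&k-j\text{ odd},\\[2mm]0,&k-j\text{ even},\end{cases}
$$

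which is a discrete Hilbert transform.

**Lemma 4.1.** *The matrix $Z_p$ is orthogonal. For every $\theta>0$:*

1. *$R_*^{2p}=\rho_p(\theta)$, and $G(\sigma Z_p)$ has an eigenvalue of this modulus;*
2. *$\rho_p(\theta)<1$ if and only if $\theta<2/(1+\Lambda_p\sigma)$.*

*Proof.* Here $\mu^*$ consists of $p$ entries $\sigma$ followed by $p$ entries $-\sigma$, so every step vector is a cyclic shift of $\mu^*$. By (4), a shift only rotates the zeros. Hence $R_*=R(\mu^*)$.

Put $\epsilon=-e^{i\pi/(2p)}$. Summing a geometric series shows that the coefficients of $\mu^*$ vanish for even $r$, while for odd $r$

$$
ic_r=\frac{2i\sigma}{p(1-\omega^r)}=\frac{\sigma\epsilon^{-r}}{p\sin\frac{\pi r}{2p}}.
$$

Since $\epsilon^{2p}=-1$, it follows that

$$
f_{\mu^*}(\epsilon\zeta)=-\chi_p(\zeta),\qquad 
\Delta_\epsilon^{-1}(iC_{\mu^*})\Delta_\epsilon=\sigma Z_p.
$$

The matrix $\Delta_\epsilon$ is unitary and $C_{\mu^*}$ has eigenvalues $\pm\sigma$, so $Z_p$ is orthogonal. A diagonal similarity preserves triangular parts, so $G(\sigma Z_p)$ is similar to $G(iC_{\mu^*})$. Part 1 now follows from Lemma 3.1.

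For $\sigma Z_p=L-L^T$, the absolute row sums of $L+L^T$ all equal $\Lambda_p\sigma$. Thus

$$
\|L+L^T\|\le\Lambda_p\sigma. \tag{7}
$$

Proposition 2.1 and part 1 give $\rho_p(\theta)<1$ for $\theta<2/(1+\Lambda_p\sigma)$. For all other $\theta>0$ we have $\chi_p(-1)=2-\theta(1+\Lambda_p\sigma)\le0$, so $\chi_p$ has a zero in $(-\infty,-1]$. ∎

**Theorem 4.2.** *Fix $d$, $N$ and any order with alternation number $p$. Algorithm 2.1 converges to $x^*$ for all data with $\|A\|\le\sigma\sqrt{\lambda n}$ and all starting points if and only if*

$$
0<\theta<\frac2{1+\Lambda_p\sigma}. \tag{8}
$$

*For every such $\theta$,*

$$
\max_{\|A\|\le\sigma\sqrt{\lambda n}}\rho(G(K))=\rho_p(\theta),
$$

*and one real matrix $A$ attains the maximum for all these $\theta$. For each $\bar\rho\in(\rho_p(\theta),1)$,*

$$
P(w^k)-D(\alpha^k)\le C_1\bar\rho^{\,2k}\big(P(w^0)-D(\alpha^0)\big),
$$

*where $C_1$ depends only on $p,\sigma,\theta$ and $\bar\rho$.*

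*Proof.* Under (8), Lemma 4.1 gives $R_*<1$. Theorem 3.4 then yields $\rho(G(K))\le\rho_p(\theta)<1$. Together with (2), it also yields the bound on the duality gap.

Conversely, select one coordinate from each of the $2p$ runs. Let $K$ equal $\sigma Z_p$ on the selected coordinates and zero elsewhere. The selected coordinates alternate in type, and $Z_p$ couples only indices of opposite parity. So $K$ has the form (1), with $\|A\|=\sigma\sqrt{\lambda n}$.

For this $K$, the sweep matrix is the direct sum of $G(\sigma Z_p)$ and a multiple of the identity. By Lemma 4.1 its spectral radius is at least $\rho_p(\theta)$ for every $\theta>0$. This proves attainment under (8), and failure of convergence outside (8). ∎

The first cases are listed in Table 1. The row $p=1$ recovers the range and the rate found in [1].

| $p$ | Range of $\theta$ | $\chi_p(\zeta)$ |
|---|---|---|
| 1 | $\big(0,\ 2/(1+\sigma)\big)$ | $\zeta^2+\theta\sigma\zeta+1-\theta$ |
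| 2 | $\big(0,\ 2/(1+\sqrt2\,\sigma)\big)$ | $\zeta^4+\frac{\theta\sigma}{\sqrt2}(\zeta^3+\zeta)+1-\theta$ |
| 3 | $\big(0,\ 2/(1+\frac53\sigma)\big)$ | $\zeta^6+\frac{\theta\sigma}3(2\zeta^5+\zeta^3+2\zeta)+1-\theta$ |

*Table 1. Ranges of convergence, and the polynomials that determine the worst-case rate.*

Let $\rho_p^*$ be the minimum of $\rho_p$ over the interval (8). It exists because $\rho_p$ is continuous, is less than $1$ inside the interval, and equals $1$ at both ends.

**Corollary 4.3.** *We have*

$$
\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\rho_1^*<\rho_2^*\le\rho_3^*\le\cdots.
$$

*Proof.* Place $\sigma Z_p$ in the first $2p$ runs of an order with alternation number $p+1$. Theorem 4.2 shows that $\rho_p(\theta)\le\rho_{p+1}(\theta)$ whenever the latter is less than $1$. This gives the weak inequalities.

By the quadratic formula, $\rho_1(\theta)=1-\theta$ up to $\theta^*=2/(1+\sqrt\kappa)$, and $\rho_1$ is strictly increasing afterwards. So $\rho_2^*=\rho_1^*$ would force $\rho_2(\theta^*)=1-\theta^*$. The four zeros $\zeta_j$ of $\chi_2$ have product $1-\theta^*$, so they would all have modulus $R=(1-\theta^*)^{1/4}$.

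With $c=\theta^*\sigma/\sqrt2$, Vieta's formulas give $\sum_j\zeta_j=-c$ and $\sum_j1/\zeta_j=-c/R^4$. But $1/\zeta_j=\bar\zeta_j/R^2$, so $R^2=R^4$. This is impossible, since $0<R<1$. ∎

### 4.2. Complexity results

A rate $\rho$ for the iterates corresponds to $1/(2\log(1/\rho))$ sweeps per reduction of the duality gap by a factor $e$. Since $0\le\coth s-1/s\le1$ for $s>0$, this number is within $1/4$ of $\frac14\cdot\frac{1+\rho}{1-\rho}$. We estimate the latter quantity.

**Theorem 4.4.** *For all $p\ge1$ and $\sigma\ge1$,*

$$
\sigma\max\{\Lambda_p,\ 2\Lambda_p-2\}\le\frac{1+\rho_p^*}{1-\rho_p^*}\le\sigma(2\Lambda_p+2).
$$

*The upper bound also holds with $\rho_p(\hat\theta)$ in place of $\rho_p^*$, where*

$$
\hat\theta=\frac2{1+\sqrt{\kappa+\Lambda_p^2\sigma^2}}.
$$

*Proof.* Let $t=\sqrt{\kappa+\Lambda_p^2\sigma^2}$ and $\rho=\rho_p(\hat\theta)$. Proposition 2.1, Lemma 4.1 and (7) give $\rho^2\le(t-1)/(t+1)$. Therefore

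$$
\frac{1+\rho}{1-\rho}\le2\,\frac{1+\rho^2}{1-\rho^2}\le2t\le2\sigma\sqrt{\Lambda_p^2+2}\le2\sigma(\Lambda_p+1).
$$

For the lower bound, take any $\theta$ satisfying (8). Then $\theta<1$. Define $\mu\in\Pi$ by $\mu_0=\mu_p=0$, $\mu_l=-\sigma$ for $0<l<p$, and $\mu_l=\sigma$ for $p<l<2p$. Write $a_r=\pi r/(2p)$. The coefficients of $\mu$ satisfy

$$
ic_r=\frac\sigma p\sum_{l=1}^{p-1}\sin\frac{\pi lr}p=
\begin{cases}\frac\sigma p\cot a_r,&r\text{ odd},\\0,&r\text{ even}.\end{cases}
$$

Put $\zeta=e^{-s/p}$ and $z=\zeta^{2p}=e^{-2s}$, with $s>0$. Pairing the terms $r$ and $2p-r$ in (4) gives

$$
f_\mu(\zeta)=\theta-(1-z)\Big(1+\frac{\theta\sigma}2\beta(s)\Big),
\qquad
\beta(s)=\frac2p\sum_{\substack{0<r<p\\ r\text{ odd}}}\cot a_r\,\frac{\sinh(s-sr/p)}{\sinh s}\ge0.
$$

This expression tends to $\theta>0$ as $z\to1$ and is nonpositive at $z=1-\theta$. It therefore vanishes at some $z\in[1-\theta,1)$. Theorem 3.4 gives $z\le\rho_p(\theta)$, so

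$$
\frac{1+\rho_p(\theta)}{1-\rho_p(\theta)}\ge\frac{1+z}{1-z}=\frac2\theta-1+\sigma\beta(s)>\sigma\big(\Lambda_p+\beta(s)\big).
$$

It remains to show that $\beta(s)\ge\Lambda_p-2$ when $\Lambda_p>2$. In that case $\theta<2/3$, so $s<\frac12\log3$ and $s\coth s\le1+s<\pi/2$. Convexity of $\sinh$ on $[0,\infty)$ gives

$$
\frac{\sinh(s-sr/p)}{\sinh s}\ge1-\frac rp\,s\coth s\ge1-a_r.
$$

For $0<a_r<\pi/2$ we have $a_r\cot a_r\le1$ and $\csc a_r-\cot a_r\le1$. Hence

$$
\beta(s)\ge\frac2p\sum_{\substack{0<r<p\\ r\text{ odd}}}(\csc a_r-2).
$$

The right side equals $\Lambda_p-2$ for even $p$ and $\Lambda_p-2+1/p$ for odd $p$. ∎

Since $\csc s=1/s+O(1)$ on $(0,\pi/2]$, we have $\Lambda_p=\frac2\pi\log p+O(1)$. Thus, uniformly in $p\ge1$ and $\sigma\ge1$,

$$
\boxed{\ \frac1{2\log(1/\rho_p^*)}=\sqrt{\kappa-1}\,\Big(\frac{\log p}\pi+O(1)\Big).\ }
$$

Every order keeps the square-root dependence on $\kappa$. The logarithm of $p$ is necessary in each individual order, and no choice of $\theta$ removes it.

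## 5. Extensions

### 5.1. More than two groups of variables

The upper bound in Theorem 4.2 uses only that $K$ is skew-symmetric with zero diagonal blocks. It therefore holds for every system $(I-K)x=\bar y$ with such a matrix, $\|K\|\le\sigma$ and $2p$ blocks. These systems describe $2p$ players with quadratic penalties and pairwise zero-sum bilinear interactions, and a sweep is one round of damped best responses. The worst-case rate over this larger class is again $\rho_p(\theta)$, since the class contains $\sigma Z_p$.

### 5.2. The separable system

The optimality conditions also split into two positive definite systems [1], with matrices $AA^T+\lambda nI$ and $A^TA+\lambda nI$. Block Gauss–Seidel on either one is cyclic block coordinate descent. Block diagonal scaling does not change the spectrum of SOR, so we normalize the diagonal blocks to be identities.

**Theorem 5.1.** *Let $0<\ell<1<u$ and $0<\theta<2$. Consider all Hermitian matrices $W$ with $m\times m$ blocks, identity diagonal blocks, and spectrum in $[\ell,u]$. The largest spectral radius of SOR over this class is $R(\mu^*)^m$, computed with $\gamma=1$, $a=1-u$ and $b=1-\ell$. It is attained, for all $\theta$ at once, by $W=I-C_{\mu^*}$.*

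*Proof.* The SOR matrix of $W$ is $G(I-W)$, and $I-W$ ranges over $\mathcal H$. Shifting $\mu^*$ rotates the zeros of $f_{\mu^*}$, and replacing $\mu^*_l$ by $\mu^*_{-l}$ conjugates them. Hence $R_*=R(\mu^*)$.

The Ostrowski–Reich theorem [14] states that SOR with $0<\theta<2$ converges on every Hermitian positive definite matrix. Applying it to $I-C_{\mu^*}$ and using Lemma 3.1 gives $R_*<1$. Theorem 3.4 now applies. ∎

Replacing each complex entry by its real $2\times2$ representation gives a real symmetric extremal matrix. When only the smallest eigenvalue is constrained, the example studied in [10, 11] turns out to be exactly extremal.

**Corollary 5.2.** *Let $0<\ell<1$ and $0<\theta<2$. Among all $W\succeq\ell I$ with $m$ identity diagonal blocks, the spectral radius of SOR is largest for the $m\times m$ matrix $\ell I+(1-\ell)\mathbf 1\mathbf 1^T$. It equals the largest value of $|\zeta|^m$ over the zeros of*

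$$
\zeta^m+\theta(1-\ell)(\zeta^{m-1}+\dots+\zeta)+\theta-1.
$$

*Proof.* Put $H=I-W$ and $b=1-\ell$. The numbers (5) are at most $b$ and sum to zero, so $v^*Hv=\mu_0\ge-(m-1)b$ for every unit vector $v$. We may therefore apply Theorem 5.1 with $a=-(m-1)b$. The step vectors are then the cyclic shifts of $(a,b,\dots,b)$. For this vector, $c_r=-b$ for $0<r<m$. ∎

For example, Gauss–Seidel with three blocks always has spectral radius at most $(1-\ell)^{3/2}$, and this value is attained.

## 6. Conclusion

The invariance under a change of order observed in [1] does not extend to interleaved orders, but the acceleration does. The worst case of an order depends only on its alternation number. It is attained by a discrete Hilbert transform and is computed from the polynomial (3). The underlying extremal theorem needs no consistent ordering, and it also determines the worst case of SOR on positive definite systems.

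We have not found a closed form for the minimizer of $\rho_p(\theta)$ when $p\ge2$, although $\hat\theta$ is optimal to leading order as $p\to\infty$. Our results also leave open which order is best for a particular matrix $A$.
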